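\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Vb}{V_{\rm b}}
\newcommand{\Vu}{V_{\rm u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\lin}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{On the Exact Price of Unbiased Compression\\ in Distributed Mean Estimation}
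\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal error of distributed mean estimation under a communication constraint is well understood up to constant factors. The constant itself has remained unknown, even when each worker holds a number in $[0,1]$ and sends one bit. The case of a single worker is a problem left open by Ben-Basat, Mitzenmacher and Vargaftik (2021). In this work we settle both questions. We prove that, with shared randomness, the smallest worst-case mean squared error of a one-bit message is exactly $\frac{1}{8e}$, and exactly $\frac{1}{2(e^2-1)}$ if the estimate must be {\em unbiased}. In particular, subtractive dithering, which gives $\frac1{12}$, is not optimal. Our main tool is an identity expressing the worst-case variance of the best unbiased compressor through the average error of {\em biased} ones. For every compact input set, bit budget and local privacy level, we further show that $n$ times the minimax error of $n$ workers converges to this variance. Thus bias, correlated randomness, nonlinear aggregation and sequential interaction bring no first-order gain. Finally, we find an unbiased $\eps$-locally private mechanism for a bounded number whose worst-case variance is optimal for all $\eps\le0.71$.
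\end{abstract}

\section{Introduction}

Most methods for distributed and federated training spend their communication on a single operation: a server needs the average of vectors stored on many workers. Each vector is compressed before it is sent, and it is often randomized as well to protect its owner. The error made in this step enters the training method as additional noise, so one would like to know how small it can be.

We therefore consider the problem of estimating
\begin{equation}\label{eq:mean}
\bar x\eqdef\frac1n\sum_{i=1}^n x_i ,
\end{equation}
where $n$ is the number of workers and $x_i$ is known to worker $i$ only. The vectors $x_i$ lie in a given compact set $\cX\subset\R^d$, and nothing else is assumed about them. Each worker sends one short message, all parties may use shared randomness, and a protocol is judged by its worst-case mean squared error.

\subsection{Sending a number with one bit}

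The smallest instance of \eqref{eq:mean} has $n=1$, $\cX=[0,1]$ and a one-bit message. Stochastic rounding is unbiased and has worst-case variance $\frac14$. Subtractive dithering \citep{roberts} uses shared randomness to lower this to $\frac1{12}$. \citet{bmv} asked for the optimal error. For unbiased schemes they proved the lower bound $\frac1{16}$, which leaves open whether dithering is optimal. For biased schemes they obtained upper and lower bounds that are both close to $0.046$ but do not meet.

\subsection{Contributions}

Our starting point is the work of \citet{bhrs}. They showed that a rescaling turns an unbiased compressor into a contractive biased one, and they compared biased and unbiased compressors by the energy saved on a random input. Their Table~3 also contains a coincidence. The second moment parameter $\zeta$ of unbiased exponential rounding with base $b$ and the contraction parameter $\delta$ of biased exponential rounding both equal $\frac{(b+1)^2}{4b}$. Likewise, Rand-$k$ and Top-$k$ share the value $\frac dk$. This suggests that the two design problems are dual to each other. We show that they are, once the rescaling is replaced by a general change of the input. Our contributions are as follows.

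\begin{itemize}
\item[(a)] In Section~\ref{sec:compressors} we prove that the optimal worst-case variance of unbiased compression on $\cX$ is
\[
\sup_Y\left\{\omega(Y)-\E\dist^2(Y,\cX)\right\},
\]
where $\omega(Y)$ is the average error of the best biased compressor on the random input $Y$ (Theorem~\ref{thm:duality}). We also introduce two new one-bit compressors.

\item[(b)] In Section~\ref{sec:stat} we compute $\omega(Y)$ for a family of inputs on which a continuum of roundings are simultaneously optimal. As a by-product, we obtain the optimal unbiased one-bit compressor for a known input distribution.

\item[(c)] In Section~\ref{sec:optimal} we prove that both new compressors are optimal. This closes both gaps left by \citet{bmv} for unrestricted shared randomness; see Table~\ref{tab:main}. The unbiased result extends to one-bit messages under any level $\eps$ of local privacy, and to messages of any length when $\eps\le0.71$.

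\item[(d)] In Section~\ref{sec:distributed} we prove that the quantity in (a) is the exact first-order constant of problem \eqref{eq:mean} among all sequentially interactive protocols (Theorem~\ref{thm:distributed}). On the unit sphere it equals $\delta-1$, where $\delta$ is the best contraction parameter for a uniformly random input.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline
Setting & Previously & This work & Reference\\
\hline
One worker, unbiased & between $\frac1{16}$ and $\frac1{12}$ & $\frac{1}{2(e^2-1)}\approx0.07826$ & Theorem~\ref{thm:unbiased}\\
One worker, biased & about $0.046$ & $\frac1{8e}\approx0.04598$ & Theorem~\ref{thm:biased}\\
$n$ workers & $\Theta(\frac1n)$, at most $\frac1{12n}$ & $\frac{1+o(1)}{2(e^2-1)\,n}$ & Corollary~\ref{cor:interval}\\
\hline
\end{tabular}
\caption{Optimal worst-case mean squared error for inputs in $[0,1]$ and one bit per worker.}
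\label{tab:main}
\end{table}

On an interval, we do not obtain closed forms when the message can take three or more values and $\eps$ is large. In that regime the constant is given only by the formula in (a).

\subsection{Related work}

The closest work is that of \citet{bmv}, discussed above.\footnote{Apart from those of \citet{bhrs}, earlier results are quoted from memory. We know of no later improvement of the bounds in Table~\ref{tab:main}, but we cannot rule out a recent one.} For a given input distribution, \citet{quic} optimized unbiased quantizers with shared randomness numerically. Order-optimal protocols for \eqref{eq:mean} were given by \citet{suresh17}, and \citet{suresh22} showed that correlated quantizers help when the inputs are concentrated. Private mechanisms for a bounded number were proposed by \citet{djw} and \citet{wang}, and designed numerically by \citet{mvu}. On the sphere, \citet{aft} proved that the PrivUnit mechanism is optimal among {\em unbiased non-interactive} private protocols.

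Exact asymptotic constants are known for several statistical problems under such constraints, for example one-bit location estimation \citep{kipnis} and regular parametric models under local privacy \citep{steinberger}. There the target is a population parameter. In \eqref{eq:mean} it is the mean of the inputs themselves, which changes the constant. Our lower bound for $n$ workers adapts the proof of the van Trees inequality \citep{gill}, whose use under communication constraints we take from \citet{barnes}. Other borrowed ideas are credited where they are used.

\subsection{Basic notation}

We write $\lin{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\dist(y,\cX)\eqdef\min_{x\in\cX}\norm{y-x}$. The set $\cX$ is always nonempty and compact, and all maps are measurable. We put $\sign(0)=1$. In one dimension we work on $[-1,1]$; the errors for $[0,1]$ are four times smaller.

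\section{Biased and Unbiased Compressors}\label{sec:compressors}

We treat communication and privacy constraints together. Fix $K\in\{2,3,\dots,\infty\}$ and $\eps\in(0,\infty]$, and let
\[
\tau\eqdef\tanh(\eps/2)\in(0,1].
\]

\begin{definition}
A {\em channel} is a Markov kernel $W$ from inputs to a standard Borel set of at most $K$ messages such that $W(A\,|\,x)\le e^\eps\,W(A\,|\,x')$ for all $A,x,x'$. An infinite value of $K$ or $\eps$ removes the corresponding constraint. A {\em compressor} $\cC$ consists of a shared random seed, independent of the input, and of a channel and a decoder for each value of the seed. We write $\cC(x)\in\R^d$ for the decoded message.
\end{definition}

One bit without privacy corresponds to $K=2$ and $\tau=1$. Two operations preserve the constraints: the seed may choose between several compressors, and the worker may first apply any map, possibly random, to the input.

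\subsection{Three measures of error}

\begin{definition}
The optimal worst-case errors of biased and of unbiased compression on $\cX$ are
\[
\Vb(\cX)\eqdef\inf_{\cC}\sup_{x\in\cX}\E\norm{\cC(x)-x}^2,\qquad
\Vu(\cX)\eqdef\inf_{\cC\ \text{\rm unbiased}}\ \sup_{x\in\cX}\E\norm{\cC(x)-x}^2,
\]
where unbiased means that $\E\,\cC(x)=x$ for all $x\in\cX$. The optimal average error on a bounded random vector $Y$ is
\[
\omega(Y)\eqdef\inf_{\cC}\E\norm{\cC(Y)-Y}^2 .
\]
\end{definition}

Let $(X,Y)$ be any random pair with $Y$ bounded. A worker holding $Y$ can sample $X$ from its conditional law, so every compressor satisfies
\begin{equation}\label{eq:coupling}
\E\norm{\cC(X)-Y}^2\ge\omega(Y).
\end{equation}

Every cube $[-L,L]^d$ admits an unbiased compressor $\cC_0$ with bounded output. Its seed is a uniformly random coordinate $j$, its message is a sign $M$ with mean $\tau x_j/L$, and its output is $(dL/\tau)Me_j$, where $e_j$ is the $j$-th basis vector. Hence $\Vu(\cX)$ is finite.

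Clearly $\Vb(\cX)\ge\omega(Y)$ whenever $Y$ takes values in $\cX$. The next theorem says that the unbiasedness requirement lets $Y$ leave $\cX$ at a quadratic price, and that this accounts for its whole cost.

\begin{theorem}[Duality between unbiased and biased compression]\label{thm:duality}
For all $\cX$, $K$ and $\eps$,
\begin{equation}\label{eq:duality}
\boxed{\Vu(\cX)=\sup_Y\left\{\omega(Y)-\E\dist^2(Y,\cX)\right\}}\,,
\end{equation}
where $Y$ ranges over bounded random vectors in $\R^d$.
\end{theorem}

\begin{proof}
Denote the right-hand side by $V^*$. We proceed in three steps.
\begin{enumerate}
\item {\em Lower bound.} Given $Y$, let $X$ be a point of $\cX$ nearest to $Y$. If $\cC$ is unbiased, then $\cC(X)-X$ has mean zero given $(X,Y)$, so
\begin{equation}\label{eq:pythagoras}
\E\norm{\cC(X)-Y}^2=\E\norm{\cC(X)-X}^2+\E\norm{X-Y}^2 .
\end{equation}
Together with \eqref{eq:coupling}, this gives $\Vu(\cX)\ge V^*$.

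\item {\em Upper bound for a finite set $F\subseteq\cX$.} Let $N=|F|$. For a compressor with finite errors on $F$, write $v_x(\cC)\eqdef\E\norm{\cC(x)-x}^2$ and $\beta_x(\cC)\eqdef\E\,\cC(x)-x$. Define
\[
\Phi(\beta)\eqdef\inf\Big\{\max_{x\in F}v_x(\cC)\ :\ \beta(\cC)=\beta\Big\},\qquad\beta\in\R^{Nd}.
\]
This function is finite, since $\cC_0$ can be applied to $x+\beta_x$. It is convex, since $v$ and $\beta$ are affine under mixing by the seed. Hence it has a subgradient $-\lambda$ at $0$. As $\Phi(0)=\Vu(F)$, we get
\[
\max_{x\in F}\left\{v_x(\cC)+\lin{\lambda,\beta(\cC)}\right\}\ge\Vu(F)\qquad\text{for all }\cC .
\]
The vectors $(v_x(\cC)+\lin{\lambda,\beta(\cC)})_{x\in F}$ thus form a convex set disjoint from $(-\infty,\Vu(F))^N$. Separating the two sets yields a probability vector $p$ such that $\sum_xp_xv_x(\cC)+\lin{\lambda,\beta(\cC)}\ge\Vu(F)$ for all $\cC$.

Fix $\eta>0$. Let $X=x$ with probability $\frac{p_x+\eta}{1+N\eta}$, and let $Y\eqdef X-\frac{\lambda_X}{2(p_X+\eta)}$. Expanding the square gives
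\[
\E\norm{\cC(X)-Y}^2-\E\norm{X-Y}^2=\frac{\sum_x(p_x+\eta)v_x(\cC)+\lin{\lambda,\beta(\cC)}}{1+N\eta}\ge\frac{\Vu(F)}{1+N\eta}.
\]
Every compressor of $Y$ is also a compressor of $X$, and $\dist(Y,\cX)\le\norm{X-Y}$. Taking the infimum over $\cC$ and letting $\eta\to0$, we obtain $\Vu(F)\le V^*$.

\item {\em Upper bound for $\cX$.} Fix $\eta\in(0,1)$. Let $F\subseteq\cX$ be a finite $\eta$-net, and let $\hat x\in F$ be a point nearest to $x$. Let $\cC_F$ be unbiased on $F$ with variance at most $V^*+\eta$, and let $\cC_0$ be unbiased on a cube containing the $1$-neighborhood of $\cX$. In the spirit of \citet{induced}, we remove the bias by transmitting the rounding error, here only occasionally. Let the seed choose
\[
\cC(x)\eqdef\begin{cases}\cC_F(\hat x)&\text{with probability }1-\eta,\\ \cC_0\big(\hat x+(x-\hat x)/\eta\big)&\text{with probability }\eta.\end{cases}
\]
Then $\E\,\cC(x)=x$. The output of $\cC_0$ is bounded independently of $\eta$, so $\E\norm{\cC(x)-x}^2\le V^*+\cO(\eta)$ uniformly on $\cX$. Now let $\eta\to0$. \qedhere
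\end{enumerate}
\end{proof}

\subsection{Examples of one-bit compressors}\label{sec:examples}

We now list four compressors on $[-1,1]$; see Table~\ref{tab:examples}. By {\em reporting} a sign $\sigma$ we mean sending $M=\sigma$ with probability $\frac{1+\tau}2$ and $M=-\sigma$ otherwise. This is randomized response \citep{warner}, and it is a channel because $\frac{1+\tau}{1-\tau}=e^\eps$. When $\tau=1$, the sign is sent unchanged.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Compressor & Unbiased? & Error, general $\tau$ & Error, $\tau=1$\\
\hline
Stochastic rounding & yes & $\frac1{\tau^2}$ & $1$\\
Subtractive dithering & yes & $\frac1{\tau^2}-\frac23$ & $\frac13$\\
Hyperbolic dithering {\bf [new]} & yes & $\frac{\coth\tau}{\tau}-1$ & $\frac2{e^2-1}$\\
Clipped hyperbolic dithering {\bf [new]} & no & & $\frac1{2e}$\\
\hline
\end{tabular}
\caption{Worst-case mean squared error on $[-1,1]$ of the compressors of Section~\ref{sec:examples}.}
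\label{tab:examples}
\end{table}

\begin{itemize}
\item[(a)] {\bf Stochastic rounding} draws $u$ uniformly from $[-1,1]$, reports $\sign(x-u)$ and outputs $M/\tau$. It is unbiased, with variance $\tau^{-2}-x^2$. For $\tau<1$ this is the mechanism of \citet{djw}.

\item[(b)] {\bf Subtractive dithering} makes $u$ the shared seed and outputs $u+M/\tau$. It is unbiased. Since $\E[u\sign(x-u)]=\frac12(x^2-1)$, its variance is $\tau^{-2}-\frac23$ at every $x$.

\item[(c)] For $c>0$ and $\theta\in\R$, let $\cQ_{c,\theta}$ report $\sign(x-c\sinh\theta)$ and output
\begin{equation}\label{eq:Q}
\cQ_{c,\theta}(x)\eqdef cMe^{M\theta}=c\,(M\cosh\theta+\sinh\theta).
\end{equation}
For $\tau=1$ this rounds $x$ to the nearer of the levels $-ce^{-\theta}$ and $ce^\theta$. {\bf Hyperbolic dithering} is $\cQ_{c,\theta}$ with $c=1/\sinh\tau$ and a seed $\theta$ uniform on $[-\tau,\tau]$.

\begin{lemma}\label{lem:hyp}
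Hyperbolic dithering is unbiased and has variance $\frac{\coth\tau}\tau-1$ at every $x\in[-1,1]$. With only $\ell$ shared random bits, an unbiased variant has variance at most $\frac{\coth\tau}\tau-1+4^{-\ell}(\tau\coth\tau)^2$.
\end{lemma}

For $\tau=1$ and $\ell=4$ the last bound is below $0.32$. Four shared bits are thus enough to improve on subtractive dithering with an unlimited seed.

\item[(d)] Let $\tau=1$. {\bf Clipped hyperbolic dithering} is $\cQ_{c,\theta}$ with $c=e^{-1/2}$, where the seed $\theta$ is drawn uniformly from $[-1,1]$ and then clipped to $[-\frac12,\frac12]$.

\begin{lemma}\label{lem:clipped}
Clipped hyperbolic dithering has mean squared error at most $\frac1{2e}$ at every $x\in[-1,1]$.
\end{lemma}
\end{itemize}

\section{Compression Under Statistical Assumptions}\label{sec:stat}

Both new compressors are mixtures of the roundings \eqref{eq:Q}. To prove that they are optimal, we need a random input on which all the roundings in the mixture are optimal at once.

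\subsection{A family of least favorable inputs}

Fix $c>0$ and $a>0$ such that $r_0\eqdef\frac{\tanh a}{\tau}<1$. Let $\xi$ be uniform on $[-1,1]$, and define
\begin{equation}\label{eq:Y}
Y_{c,a}\eqdef\begin{cases}\dfrac{c\,\tau\xi}{\sqrt{1-\tau^2\xi^2}}&\text{if }|\xi|\le r_0,\\[3mm]
\dfrac{c\,\sign(\xi)}{\tau\cosh a-\sinh a}&\text{if }|\xi|>r_0 .\end{cases}
\end{equation}
This symmetric random variable has a density on $[-c\sinh a,c\sinh a]$ and two atoms outside this interval. For $\tau=1$ it is a scaled Student variable with two degrees of freedom in which each tail has been replaced by its mean. That Student law is a natural candidate, because every threshold lies halfway between the conditional means on its two sides \citep{nevzorov}.

\begin{lemma}\label{lem:source}
Let $Y=Y_{c,a}$.
\begin{itemize}
\item[(i)] For every $\theta\in[-a,a]$ we have $\E(\cQ_{c,\theta}(Y)-Y)^2=\E Y^2-c^2$.
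\item[(ii)] If $K=2$, then $\omega(Y)=\E Y^2-c^2$.
\item[(iii)] If $2\tanh a\le1-\tau$, then $\omega(Y)=\E Y^2-c^2$ for every $K$.
\end{itemize}
\end{lemma}

In the terminology of \citet{bhrs}, each of these roundings saves energy $c^2$, and no admissible compressor saves more.

\subsection{Unbiased compression for a known distribution}

A first consequence concerns the average variance of unbiased compressors, the criterion optimized numerically by \citet{quic}.

\begin{theorem}\label{thm:average}
Let $K=2$ and $\tau=1$. Let $X\in[-1,1]$ have a distribution function $F$ with $0<F<1$ on $(-1,1)$. Then the minimum of $\E(\cC(X)-X)^2$ over compressors that are unbiased on $[-1,1]$ is
\[
\left(\int_{-1}^1\sqrt{F(u)(1-F(u))}\,du\right)^2-\Var X .
\]
\end{theorem}

The minimum is attained by a random threshold with density proportional to $\sqrt{F(1-F)}$. This design is known from threshold surveys \citep{duffield}; our addition is that no other one-bit encoder does better. For uniform $X$ the value is $\frac{\pi^2}{16}-\frac13\approx0.284$, whereas biased rounding achieves $\frac1{12}$.

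\section{Optimal Compression of a Number}\label{sec:optimal}

We now return to the worst case over $[-1,1]$. Each of the following three theorems combines a compressor from Section~\ref{sec:examples} with an input of the form \eqref{eq:Y}.

\begin{theorem}[One bit, unbiased]\label{thm:unbiased}
Let $K=2$ and $\eps\in(0,\infty]$. Then hyperbolic dithering is optimal, and
\[
\boxed{\Vu([-1,1])=\frac{\coth\tau}{\tau}-1}\,.
\]
In particular, without privacy $\Vu([0,1])=\frac1{2(e^2-1)}$.
\end{theorem}

\begin{theorem}[One bit, biased]\label{thm:biased}
Let $K=2$ and $\eps=\infty$. Then clipped hyperbolic dithering is optimal, and
\[
\boxed{\Vb([-1,1])=\frac1{2e}}\,.
\]
In particular, $\Vb([0,1])=\frac1{8e}$.
\end{theorem}

\begin{theorem}[High privacy, messages of any length]\label{thm:private}
Assume that $\tau+2\tanh\tau\le1$, which holds for all $\eps\le0.71$. Then $\Vu([-1,1])=\frac{\coth\tau}\tau-1$ for every $K$, including $K=\infty$.
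\end{theorem}

Without privacy, unbiasedness therefore multiplies the optimal one-bit error by exactly $2/\sinh1\approx1.70$. If the message length is unrestricted, hyperbolic dithering needs no shared randomness, since the worker can draw $\theta$ and release \eqref{eq:Q} directly. Theorem~\ref{thm:private} then says that it has the least worst-case variance among all unbiased $\eps$-locally private mechanisms. In this regime the gain over example (b) is only about $\tau^2/45$, so the main content of that theorem is the lower bound.

\begin{remark}
For finite $K\ge3$ and $\eps=\infty$ we do not know the exact value, but
\[
\frac1{3K(K-1)}\le\Vu([-1,1])\le\frac1{3(K-1)^2}.
\]
The upper bound is subtractive dithering with step $h=\frac2{K-1}$. For the lower bound, take $Y$ uniform on $[-1-\frac h2,1+\frac h2]$ in \eqref{eq:duality}. Then $\omega(Y)=\frac{h^2}{12}$, and the penalty is $\frac{h^2}{12K}$.
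\end{remark}

\section{Distributed Setting}\label{sec:distributed}

We now turn to problem \eqref{eq:mean} with $n$ workers.

\subsection{Sequentially interactive protocols}

In a {\em protocol}, all parties see a random seed $R$, and the workers speak once each, in turn. Worker $i$ passes $x_i$ through a channel that may depend on $R$ and on the earlier messages $M_1,\dots,M_{i-1}$, and sends the result $M_i$. The server outputs an arbitrary function $\hat x$ of $(R,M_1,\dots,M_n)$. No unbiasedness is required. The minimax error is
\[
\cE_n(\cX)\eqdef\inf_{\text{protocols}}\ \sup_{x_1,\dots,x_n\in\cX}\E\norm{\hat x-\bar x}^2 .
\]
Clearly $\cE_1=\Vb$. Averaging independent unbiased compressors gives $\cE_n\le\Vu/n$.

\subsection{Bias does not help many workers}

\citet{bhrs} showed by counterexamples that plain averaging of biased compressors can fail. A general protocol has more options. It can correlate the workers so that their biases cancel, adapt to earlier messages, or estimate the distribution of the inputs and correct for it. The next theorem shows that none of this improves the leading term.

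\begin{theorem}[Exact constant of distributed mean estimation]\label{thm:distributed}
For all $\cX$, $K$ and $\eps$,
\[
\boxed{\lim_{n\to\infty}n\,\cE_n(\cX)=\Vu(\cX)}\,.
\]
If the supremum in \eqref{eq:duality} is attained, then $\Vu(\cX)-\cO(n^{-1/3})\le n\,\cE_n(\cX)\le\Vu(\cX)$, where the hidden constant does not depend on $n$.
\end{theorem}

The proofs of Theorems~\ref{thm:unbiased} and~\ref{thm:private} exhibit a maximizer in \eqref{eq:duality}, so we obtain the following.

\begin{corollary}\label{cor:interval}
If $K=2$ or $\eps\le0.71$, then $\cE_n([-1,1])=\frac1n\left(\frac{\coth\tau}\tau-1\right)+\cO(n^{-4/3})$. In particular, with one bit per worker and no privacy,
\[
\cE_n([0,1])=\frac1{2(e^2-1)\,n}+\cO(n^{-4/3}).
\]
\end{corollary}

On the sphere, a maximizer in \eqref{eq:duality} is a rescaled uniform input, and we recover the equality $\zeta=\delta$ with which we started.

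\begin{corollary}\label{cor:sphere}
Let $X$ be uniform on the unit sphere $\cX\subset\R^d$, and define $\delta$ by $\omega(X)=1-\frac1\delta$. Then $\Vu(\cX)=\delta-1$ and $\cE_n(\cX)=\frac{\delta-1}n+\cO(n^{-4/3})$.
\end{corollary}

\citet{aft} proved that PrivUnit with optimized parameters has the least worst-case variance among unbiased $\eps$-locally private randomizers on the sphere. For $K=\infty$ the seed can be included in the message, so this variance is $\Vu(\cX)$. Hence, for fixed $d$ and $\eps$, PrivUnit remains optimal to first order in $n$ when bias and sequential interaction are allowed.

\appendix
\part*{Appendix}

\section{Basic Facts and Inequalities}

\subsection{Energy saved by a channel}

In the definition of $\omega(Y)$ we may fix the seed. We may also assume that there are finitely many messages. Indeed, when $K=\infty$ the worker can project the decoded value onto a cube containing $Y$, round it to a fine grid, and send the result. This preserves privacy and increases the error by an arbitrarily small amount.

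Let $Y$ be a centered scalar, and let $q_j=q_j(Y)$ be the probability of message $j$ given $Y$. The best decoder is the conditional mean. Its error is $\E Y^2-s$, where the saving is
\begin{equation}\label{eq:saving}
s=\sum_{j:\ \E q_j>0}\frac{(\E[Yq_j])^2}{\E q_j}.
\end{equation}

\subsection{Rearrangement}

Let $y$ be a nondecreasing function on an interval, and let $g$ be a function on this interval with values in $[0,1]$. Let $I$ be the rightmost subinterval of length $\int g$. Then
\begin{equation}\label{eq:rearrange}
\int yg\le\int_Iy .
\end{equation}
To see this, integrate the inequality $(y-y(r))(\mathbf 1_I-g)\ge0$, where $r$ is the left endpoint of $I$.

\subsection{Useful identities}

By \eqref{eq:Q},
\begin{equation}\label{eq:Q2}
\cQ_{c,\theta}(x)^2=c^2(\cosh2\theta+M\sinh2\theta).
\end{equation}
For $|\varphi|\le a$, direct integration gives
\begin{equation}\label{eq:integrals}
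\int_{-a}^a\sign(\varphi-\theta)\cosh\theta\,d\theta=2\sinh\varphi,\qquad
\int_{-a}^a\sign(\varphi-\theta)\sinh2\theta\,d\theta=\cosh2\varphi-\cosh2a .
\end{equation}

\section{Proofs for Section~\ref{sec:examples}}

\subsection{Proof of Lemma~\ref{lem:hyp}: Hyperbolic Dithering}

Since $c\sinh\tau=1$, we can write $x=c\sinh\varphi$ with $|\varphi|\le\tau$. Then $\E[M\,|\,\theta]=\tau\sign(\varphi-\theta)$, and $\theta$ has density $\frac1{2\tau}$. From \eqref{eq:Q}, \eqref{eq:Q2} and \eqref{eq:integrals} we get $\E\,\cC(x)=c\sinh\varphi=x$ and
\[
\E\,\cC(x)^2=c^2\left(\frac{\sinh2\tau}{2\tau}+\sinh^2\varphi-\sinh^2\tau\right)=\frac{\coth\tau}\tau+x^2-1 .
\]
This proves the first claim.

For the second claim, split $[-\tau,\tau]$ into $2^\ell$ equal blocks with endpoints $\theta_j$. Share only the block containing $\theta$, and let the decoder output the average of $cMe^{M\theta}$ over this block. For an input $z_j\eqdef c\sinh\theta_j$, the law of $M$ depends on $\theta$ only through its block. The new output is therefore a conditional expectation of the old one, so it is unbiased and its variance is no larger. A general input is first rounded without bias, using private randomness, to the two neighboring points $z_j$ and $z_{j+1}$. This adds at most
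\[
\tfrac14(z_{j+1}-z_j)^2\le\tfrac14\left(2\tau\,2^{-\ell}c\cosh\tau\right)^2=4^{-\ell}(\tau\coth\tau)^2
\]
to the variance. \qed

\subsection{Proof of Lemma~\ref{lem:clipped}: Clipped Hyperbolic Dithering}

The seed has density $\frac12$ on $(-\frac12,\frac12)$ and an atom of mass $\frac14$ at each endpoint. Put $z\eqdef c\sinh\frac12$. Since $\cQ_{c,\theta}$ rounds to the nearest level, the mean squared error is a continuous even function of $x$.

Let $x=c\sinh\varphi$ with $|\varphi|<\frac12$. The atoms $\theta=\mp\frac12$ produce the outputs $\pm ce^{-1/2}$. By \eqref{eq:Q}, \eqref{eq:Q2} and \eqref{eq:integrals}, we have $\E\,\cC(x)=x$ and
\[
\E\,\cC(x)^2=\frac{c^2}2\left(\sinh1+\cosh2\varphi-\cosh1+e^{-1}\right)=\frac{c^2}2\cosh2\varphi=\frac{c^2}2+x^2 .
\]
So the error equals $\frac{c^2}2=\frac1{2e}$ on $[-z,z]$.

For $x\in[z,1]$ the output is $ce^\theta$, whose law does not depend on $x$. Its mean is
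\[
c\sinh\tfrac12+\tfrac c2\cosh\tfrac12=\tfrac12\left(c\sinh\tfrac12+ce^{1/2}\right)=\tfrac12(z+1).
\]
Thus the error on $[z,1]$ is a convex parabola with its vertex at the midpoint. It is at most its value at $z$, which is $\frac1{2e}$. \qed

\section{Proofs for Section~\ref{sec:stat}}

\subsection{Proof of Lemma~\ref{lem:source}: Least Favorable Inputs}

The variable $Y$ is an odd function of $\xi$. It is nondecreasing in $\xi$, because $\frac{c}{\tau\cosh a-\sinh a}\ge ce^a>c\sinh a$. Let
\[
m(r)\eqdef\E\left[Y\mathbf 1\{\xi>r\}\right],\qquad r\in[-1,1].
\]
This function is even, it is linear on $[r_0,1]$, and $m(1)=0$. Moreover, $m(r_0)=\frac{1-r_0}2\cdot\frac{c}{\tau\cosh a-\sinh a}=\frac{c}{2\tau\cosh a}$. Integrating the first line of \eqref{eq:Y} now gives
\begin{equation}\label{eq:arc}
m(r)=\frac c{2\tau}\sqrt{1-\tau^2r^2},\qquad|r|\le r_0 .
\end{equation}
The right-hand side of \eqref{eq:arc} is concave and nonnegative on $[-1,1]$, so it is an upper bound for $m$ on all of $[-1,1]$.

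Let $g=g(Y)\in[0,1]$ and $p\eqdef\E g$. Applying \eqref{eq:rearrange} to $g$ and to $1-g$, we get
\begin{equation}\label{eq:key}
(\E[Yg])^2\le m(1-2p)^2\le\frac{c^2}4\left(\frac1{\tau^2}-(1-2p)^2\right).
\end{equation}

{\bf (i)} Let $r\eqdef\frac{\tanh\theta}\tau\in[-r_0,r_0]$. Then $Y\ge c\sinh\theta$ if and only if $\xi\ge r$. Hence $\E M=-\tau r=-\tanh\theta$ and $\E[MY]=2\tau m(r)=c/\cosh\theta$. By \eqref{eq:Q} and \eqref{eq:Q2},
\[
\E[Y\cQ_{c,\theta}(Y)]=c^2,\qquad\E\,\cQ_{c,\theta}(Y)^2=c^2(\cosh2\theta-\tanh\theta\sinh2\theta)=c^2 ,
\]
which proves (i). For (ii) and (iii), it remains to show that the saving \eqref{eq:saving} is at most $c^2$.

{\bf (ii)} Let $q$ be the probability of the first message as a function of the input. Let $q_-$ and $q_+$ be its infimum and supremum, and let $w\eqdef q_+-q_-$. The saving is zero if $w=0$ or $\E q\in\{0,1\}$, so we exclude these cases. Write $q=q_-+wg$ with $g\in[0,1]$, and let $p=\E g$. The privacy constraints for the two messages read
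\[
w\le\tau(q_-+q_+),\qquad w\le\tau(2-q_--q_+),
\]
and both hold trivially when $\tau=1$. Since $\E q=\frac12(q_-+q_+)-\frac w2(1-2p)$, they imply
\[
\E q\ge\frac w2\left(\frac1\tau-(1-2p)\right)\ge0,\qquad1-\E q\ge\frac w2\left(\frac1\tau+(1-2p)\right)\ge0 .
\]
Multiplying these bounds and using \eqref{eq:key}, we conclude that
\[
s=\frac{w^2(\E[Yg])^2}{\E q\,(1-\E q)}\le c^2 .
\]

{\bf (iii)} Here $\tau<1$. Put $\gamma\eqdef e^\eps-1=\frac{2\tau}{1-\tau}$, so that the assumption becomes $\gamma r_0\le1$. Define
\[
f\eqdef c^2\left(\frac2{1-r_0}\mathbf 1\{|\xi|>r_0\}-1\right),
\]
and note that $\E f=c^2$. We claim that every message satisfies
\begin{equation}\label{eq:certificate}
\frac{(\E[Yq_j])^2}{\E q_j}\le\E[fq_j].
\end{equation}
Since $\sum_jq_j=1$, summing \eqref{eq:certificate} over $j$ then gives $s\le c^2$.

By privacy, a nonzero $q_j$ is a positive multiple of $1+\gamma g$ for some $g=g(Y)\in[0,1]$. Let $p=\E g$, and let $g_-,g_+$ be the values of $g$ at the two atoms of $Y$. Each atom has mass $\frac{1-r_0}2$, so \eqref{eq:certificate} is equivalent to
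\begin{equation}\label{eq:certificate2}
\frac{\gamma^2(\E[Yg])^2}{1+\gamma p}\le c^2\big(1+\gamma(g_-+g_+-p)\big).
\end{equation}
The left-hand side is convex in $g$ and the right-hand side is affine. We may therefore assume that $g_-,g_+\in\{0,1\}$. There are two cases.

If $g_-+g_+\ge1$, then \eqref{eq:certificate2} follows from \eqref{eq:key}, because
\[
(1+\gamma p)\big(1+\gamma(1-p)\big)=\frac{\gamma^2}4\left(\frac1{\tau^2}-(1-2p)^2\right).
\]

If $g_-=g_+=0$, then $p\le r_0$. By \eqref{eq:rearrange} on $[-r_0,r_0]$ and by symmetry, $|\E[Yg]|\le m(r_0-2p)-m(r_0)$. By \eqref{eq:arc}, the points $(r/2,\,m(r)/c)$ with $|r|\le r_0$ form a circular arc shorter than a semicircle. Its longest chord joins its endpoints and has length $r_0$. Applying this to the chord between $r=r_0-2p$ and $r=r_0$, we get
\[
\frac{(\E[Yg])^2}{c^2}+p^2\le r_0^2\le\frac1{\gamma^2}.
\]
Hence $\gamma^2(\E[Yg])^2\le c^2(1+\gamma p)(1-\gamma p)$, which is \eqref{eq:certificate2}. \qed

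\subsection{Proof of Theorem~\ref{thm:average}}

Let $J\eqdef\int_{-1}^1\sqrt{F(1-F)}$. Draw the seed $u\in(-1,1)$ with density $\sqrt{F(1-F)}/J$, and put
\[
\cC(x)\eqdef\E X+J\,\frac{\mathbf 1\{x>u\}-(1-F(u))}{\sqrt{F(u)(1-F(u))}} .
\]
Then $\E\,\cC(x)=\E X+(x+1)-(\E X+1)=x$. For every fixed $u$ we have $\E(\cC(X)-\E X)^2=J^2$. By unbiasedness, $\E(\cC(X)-X)^2=J^2-\Var X$.

For the lower bound, realize $X$ as the $\frac{1+\xi}2$-quantile of $F$, and take $Y\eqdef\E X+Y_{J,a}$. Since $\tau=1$, every $a>0$ is allowed. The identity \eqref{eq:pythagoras} holds for this pair as well, and $\omega$ is invariant under translation. By \eqref{eq:coupling} and Lemma~\ref{lem:source}(ii), every unbiased $\cC$ satisfies
\[
\E(\cC(X)-X)^2\ge\E Y_{J,a}^2-J^2-\E(X-Y)^2=2\,\E[XY_{J,a}]-J^2-\Var X .
\]
Finally, $\E[XY_{J,a}]=\int_{-1}^1\E[Y_{J,a}\mathbf 1\{X>u\}]\,du=\int_{-1}^1m(2F(u)-1)\,du$. By \eqref{eq:arc} and bounded convergence, this tends to $J^2$ as $a\to\infty$. \qed

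\section{Proofs for Section~\ref{sec:optimal}}

\subsection{Proof of Theorems~\ref{thm:unbiased} and~\ref{thm:private}}

The upper bound is Lemma~\ref{lem:hyp}. For the lower bound, take $Y=Y_{c,a}$ with $a=\tau$ and $c=1/\sinh\tau$. This is allowed because $\tanh\tau<\tau$. Under the assumptions of either theorem, part (ii) or (iii) of Lemma~\ref{lem:source} gives $\omega(Y)=\E Y^2-c^2$.

Let $X$ be the projection of $Y$ onto $[-1,1]$, and let $\cC$ be hyperbolic dithering. Its threshold $c\sinh\theta$ lies in $(-1,1)$ almost surely, so $X$ and $Y$ produce the same sign. Using Lemma~\ref{lem:source}(i), and then \eqref{eq:pythagoras} with Lemma~\ref{lem:hyp}, we get
\[
\omega(Y)=\E Y^2-c^2=\E(\cC(X)-Y)^2=\frac{\coth\tau}\tau-1+\E\dist^2(Y,[-1,1]).
\]
Theorem~\ref{thm:duality} now gives the matching lower bound, and $Y$ attains the supremum in \eqref{eq:duality}. Finally, $\eps\le0.71$ implies $\tau<0.341$ and $\tanh\tau<0.329$, so $\tau+2\tanh\tau<1$. \qed

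\subsection{Proof of Theorem~\ref{thm:biased}}

The upper bound is Lemma~\ref{lem:clipped}. For $\tau=1$ we have $r_0=\tanh a$, and the atoms of $Y_{c,a}$ are $\pm ce^a$. Hence
\[
\E Y_{c,a}^2=\int_0^{r_0}\frac{c^2r^2}{1-r^2}\,dr+(1-r_0)c^2e^{2a}=c^2(a-r_0)+c^2(1+r_0)=c^2(1+a).
\]
By Lemma~\ref{lem:source}(ii), $\omega(Y_{c,a})=ac^2$. For $a=\frac12$ and $c=e^{-1/2}$, the variable $Y_{c,a}$ takes values in $[-1,1]$. Therefore $\Vb([-1,1])\ge ac^2=\frac1{2e}$. \qed

\section{Proofs for Section~\ref{sec:distributed}}

\subsection{Proof of Theorem~\ref{thm:distributed}}

We already know that $n\cE_n\le\Vu$. By Theorem~\ref{thm:duality}, both claims follow from the next lemma, applied with $X$ a point of $\cX$ nearest to $Y$.

\begin{lemma}
Let $(X,Y)$ be a random pair with $X\in\cX$ and $Y$ bounded. Then
\[
n\,\cE_n(\cX)\ge\omega(Y)-\E\norm{Y-X}^2-\cO(n^{-1/3}),
\]
where the hidden constant depends only on $d$ and on bounds for $\norm X$ and $\norm Y$.
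\end{lemma}

\begin{proof}
Let $S\eqdef Y-X$. Subtracting $\E S$ from $Y$ leaves $\omega(Y)$ unchanged and does not increase $\E\norm S^2$, so we assume that $\E S=0$. Fix a protocol. We may assume that $\hat x$ is bounded, by projecting it onto the convex hull of $\cX$.

{\em Random inputs.} Let $P$ be the law of $(X,S)$. For a small $h>0$ and $t\in[-h,h]^d$, let $P_t$ be the probability law with density $1+\lin{t,S}\ge\frac12$ with respect to $P$. Draw $t$ with density
\[
\psi(t)\eqdef\prod_{j=1}^d\frac1h\cos^2\frac{\pi t_j}{2h},
\]
and then draw pairs $(X_i,S_i)$, $i\le n$, independently from $P_t$. Worker $i$ receives $X_i$. With $\Delta\eqdef\frac1n\sum_iX_i-\hat x$, the worst-case error of the protocol is at least $\E\norm\Delta^2$.

Define the scores
\[
\rho\eqdef\nabla\log\psi(t),\qquad\sigma_i\eqdef\frac{S_i}{1+\lin{t,S_i}} .
\]
They satisfy $\E\norm\rho^2=d\pi^2/h^2$ and $\E[\sigma_i\,|\,t]=0$. The conditional law of $\Delta$ given the $n$ pairs does not depend on $t$. Moreover, the $t$-gradient of $\psi(t)\prod_i(1+\lin{t,S_i})$ integrates to zero over the cube, since $\psi$ vanishes on its boundary. Therefore
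\begin{equation}\label{eq:parts}
\E\Big\langle\Delta,\ \rho+\sum_i\sigma_i\Big\rangle=0 .
\end{equation}

{\em Conditioning on the messages.} Let $\cG_i$ be the $\sigma$-field generated by $t,R,M_1,\dots,M_i$. Given $(t,R)$, the joint law of the pairs and the messages is
\[
\prod_iP_t(dx_i,ds_i)\,W_i(dm_i\,|\,x_i,m_1,\dots,m_{i-1}),
\]
where $W_i$ is the channel of worker $i$. The $i$-th pair occurs only in the $i$-th factor. Hence the pairs are independent given $\cG_n$, and the $i$-th pair has the same conditional law given $\cG_n$ as given $\cG_i$. Put
\[
A_i\eqdef X_i-\E[X_i\,|\,\cG_i],\qquad G_i\eqdef\E[\sigma_i\,|\,\cG_i],\qquad B_i\eqdef\sigma_i-G_i,\qquad H\eqdef\rho+\sum_iG_i .
\]
Given $\cG_n$, the pairs $(A_i,B_i)$ are independent and centered, while $\hat x$ and $H$ are constant. Thus
\[
\E\lin{\Delta,A_i}=\tfrac1n\E\norm{A_i}^2,\qquad\E\lin{\Delta,B_i}=\tfrac1n\E\lin{A_i,B_i},
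\]
and \eqref{eq:parts} becomes $\E\lin{\Delta,H}=-\frac1n\sum_i\E\lin{A_i,B_i}$. Also, $\rho$ is $\cG_0$-measurable and $\E[G_i\,|\,\cG_{i-1}]=\E[\sigma_i\,|\,t]=0$, so the terms of $H$ are orthogonal in $L^2$. For $Z\eqdef\sum_iA_i-H$ we obtain
\begin{align*}
\E\lin{\Delta,Z}&=\frac1n\sum_i\E\left[\norm{A_i}^2+\lin{A_i,B_i}\right],\\
\E\norm Z^2&=\sum_i\E\left[\norm{A_i}^2+\norm{G_i}^2\right]+\frac{d\pi^2}{h^2}.
\end{align*}
We now use $n\norm\Delta^2\ge2\lin{\Delta,Z}-\frac1n\norm Z^2$ and $\E\norm{\sigma_i}^2=\E\norm{B_i}^2+\E\norm{G_i}^2$. This gives
\begin{equation}\label{eq:main}
n\,\E\norm\Delta^2\ge\frac1n\sum_i\left(\E\norm{A_i+B_i}^2-\E\norm{\sigma_i}^2\right)-\frac{d\pi^2}{nh^2}.
\end{equation}

{\em Reduction to one worker.} Condition on $\cG_{i-1}$. Then $(X_i,S_i)$ has law $P_t$, and $M_i$ is obtained from $X_i$ through a fixed channel. The vector $A_i+B_i$ is the difference between $X_i+\sigma_i$ and a function of $M_i$. The density of $P_t$ is at least $1-\cO(h)$, and $\norm{\sigma_i-S_i}=\cO(h)$. Changing the measure to $P$, and using the triangle inequality in $L^2$ together with \eqref{eq:coupling}, we get
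\[
\E\left[\norm{A_i+B_i}^2\,\middle|\,\cG_{i-1}\right]\ge(1-\cO(h))\max\left\{\sqrt{\omega(Y)}-\cO(h),\,0\right\}^2\ge\omega(Y)-\cO(h).
\]
Similarly, $\E\norm{\sigma_i}^2\le\E\norm S^2+\cO(h)$. Substituting both bounds into \eqref{eq:main} and taking $h=n^{-1/3}$ for large $n$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sphere}}

A small multiple of the unbiased compressor $\cC_0$ has error less than $1$ on the sphere; this is the scaling argument of \citet{bhrs}. Hence $1\le\delta<\infty$. For $Y=\delta X$ we have
\[
\omega(Y)-\E\dist^2(Y,\cX)=\delta^2\left(1-\tfrac1\delta\right)-(\delta-1)^2=\delta-1,
\]
so $\Vu(\cX)\ge\delta-1$.

For the converse we use a random rotation, as in \citet{drive}. Let $\cQ$ consist of a channel and its conditional mean decoder, with error $1-\frac1{\delta'}$ on $X$, where $\delta'$ is arbitrarily close to $\delta$. Then $\E\norm{\cQ(X)}^2=\E\lin{\cQ(X),X}=\frac1{\delta'}$. Let the seed be a uniformly random orthogonal matrix $O$, and put $\cC(x)\eqdef\delta'O^\top\cQ(Ox)$. The vector $\E\,\cC(x)$ is fixed by every orthogonal map that fixes $x$, so it is a multiple of $x$. Since $Ox$ is uniform on the sphere, $\lin{\E\,\cC(x),x}=1$ and $\E\norm{\cC(x)}^2=\delta'$. Thus $\cC$ is unbiased with variance $\delta'-1$.

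It follows that $\Vu(\cX)=\delta-1$ and that $Y$ attains the supremum in \eqref{eq:duality}. Theorem~\ref{thm:distributed} gives the claim about $\cE_n$. \qed

\end{document}
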